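\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\U}{\mathcal{U}}

\title{A Short Proof of First Order Convergence for Batch Sample-wise\\ Gradient Descent in Strongly Convex Stochastic Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sun and Bao obtained the mean square error bound $\mathcal O(1/K+1/N^2)$ for $K$ steps of batch sample-wise gradient descent on a grid of $N$ time intervals. In their setting the controls are deterministic, the cost is strongly convex, and the diffusion coefficient may depend on the control but not on the state. We give a short, self-contained proof of this bound. It holds for batches of size at least $N$, learning rates of order $1/k$ with a large enough constant, and $N$ beyond a threshold fixed by the data. The smoothness that the result requires is stated as explicit bounds on derivatives of order at most three. The proof pairs the sampled adjoint sequence with the exact linearized state and sums by parts. It uses no backward stochastic differential equation, no discrete optimal control, and no time regularity of the optimal control. It covers every forward scheme that has strong order one in $L^4$ uniformly in the control, and in particular both the higher order scheme of Sun and Bao and the Euler scheme.
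\end{abstract}

\section{Introduction}
The stochastic maximum principle expresses the gradient $J'(u)$ of the cost in a stochastic optimal control (SOC) problem through the solution $(Y,Z)$ of a backward stochastic differential equation (BSDE). Gradient methods built on this formula were developed by Du, Shi and Liu \cite{DSL} and by Gong, Liu, Tang, Zhao and Zhou \cite{Gong}. The latter proved first order convergence with an Euler discretization. These methods solve a BSDE in each iteration. Archibald, Bao and Yong \cite{ABY} proposed to omit the conditional expectations from the BSDE scheme and to work along simulated paths. When the diffusion coefficient does not depend on the state, this leads to the recursion
\begin{equation}\label{intro}
Y_n=Y_{n+1}+h\,(Y_{n+1}b_x+f_x),\qquad Z_n=\frac{Y_{n+1}\Delta W_n}{h},\qquad h=\frac TN .
\end{equation}
For deterministic controls and strongly convex costs, Archibald, Bao, Cao and Sun \cite{ABCS} bounded the mean square error after $K$ iterations by $C(N/K+1/N)$. Sun and Bao \cite[Theorem 4.10]{SB} improved the bound to $C(1/K+1/N^2)$ by using $N$ paths per iteration and a forward scheme of strong order at least $3/2$. That theorem is our subject. We do not discuss the damped contraction algorithm of \cite{SB}.

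The argument in \cite{SB} passes through several intermediate objects. The conditional means of \eqref{intro} are identified with a classical BSDE scheme. By martingale representation, this scheme is compared with a second one driven by the exact state, whose error is quoted from the literature. The comparison loses half an order in $Z$, which accounts for the order $3/2$. The iterates are then compared with the best piecewise constant control. That control is in turn compared with the optimum $u^*$, on the premise that step functions approximate $u^*$ to order $h$.

The proof given here needs none of these steps. Under Assumptions \ref{a:data}--\ref{a:scheme} below (explicit bounds on the data, strong convexity, and a forward scheme of strong order one), it proceeds as follows.
\begin{enumerate}
\item One telescoping identity shows that the mean of the sampled gradient is within $\mathcal O(h)$ of $J'(u)$, with a constant that grows at most linearly in $\|u\|$ (Lemma \ref{l:bias}). Testing the gradient against a direction cancels the factor $1/h$ in $Z_n$. The sampled sequence $Y_n$ has increments of order $h$, whereas those of a BSDE solution are in general of order $\sqrt h$. Summation by parts therefore controls the remainders without loss.
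\item This estimate holds in the norm of $L^2(0,T)$, and not only against piecewise constant directions. The usual recursion for stochastic gradient descent (SGD) can thus be written directly for the distance to $u^*$. It gives $C(1/K+1/N^2)$ for batch sizes $M\ge N\ge N_0$ and learning rates $\theta/(k+k_0)$ with $\lambda\theta>1$, where $\lambda$ is the convexity constant (Theorem \ref{t:main}).
\end{enumerate}

The tools are classical. The duality between linearized and adjoint recursions underlies adjoint Monte Carlo methods \cite{GG}. Han and Xu \cite{HX} recently used it to study sample-wise SGD on a fixed grid, where no discretization error arises. Representing a weak error as local defects paired with an adjoint is an idea found in \cite{STZ,CKL}. The Euler scheme is well known to have strong order one for additive noise \cite{KP}. The final recursion is the standard one \cite{NJLS}, with the discretization error treated as a bias as in Geiersbach and Wollner \cite{GW}. What we add is the direct proof of Lemma \ref{l:bias}, and the observation that this lemma replaces all the intermediate comparisons.

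Section 2 sets up the control problem and Section 3 describes the algorithm. Section 4 contains the proof. Section 5 gives two examples that explain the smoothness assumptions, and Section 6 concludes. Two routine verifications are placed in the appendix.

\section{Review of the SOC problem}
The controls are the deterministic functions in $\U=L^2(0,T)$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. For a random variable $\zeta$ we write $|\zeta|_p=(\E|\zeta|^p)^{1/p}$. Given a Brownian motion $W$, the state and the cost are
\begin{gather}
dX_t=b(t,X_t,u_t)\,dt+\sigma(t,u_t)\,dW_t,\qquad X_0=x_0,\\
J(u)=\E\Big[\int_0^T f(t,X_t,u_t)\,dt+g(X_T)\Big].
\end{gather}
As in \cite{SB}, we take all variables to be scalar. Subscripts $x$ and $u$ denote partial derivatives.

\begin{assumption}\label{a:data}
The functions $b,\sigma,f,g$ are smooth. There are constants $L,q,\gamma\ge0$ such that the following hold for all $(t,x,u)$.
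\begin{enumerate}[(i)]
\item $b(t,0,u)$, $\sigma$, $b_x$, $b_u$ and $\sigma_u$ are bounded in absolute value by $L$.
\item $b_x,b_u,\sigma_u,f_x,f_u,g_x$ are $L$-Lipschitz in $(x,u)$, and $|f_x(t,0,u)|\le L(1+\gamma|u|)$.
\item $|\partial_t\psi|+|\psi_{xx}|\le L(1+|x|)^q$ for $\psi=b,b_x,b_u,\sigma,\sigma_u$. For $\psi=f_x,f_u$ the same holds with the additional factor $1+\gamma|u|$ on the right.
\end{enumerate}
\end{assumption}

\begin{remark}
Part (i) and the Lipschitz conditions on $b_x,b_u,\sigma_u$ come from Assumption 1 of \cite{SB}, which otherwise leaves smoothness unquantified. The proof in \cite{SB} calls on further regularity as it goes. It uses Lipschitz gradients of the costs, a bound on $\E|Y_n|^2$ that is uniform in the control, and enough smoothness for a quoted BSDE estimate. Its Lemma 4.8 also uses $Y,Z\in C_b^{1,2}$ and a uniformly bounded time derivative of the gradient. The rest of Assumption \ref{a:data} replaces these requirements by conditions on the data. Some such addition is unavoidable, as Section 5 shows. The case $\gamma=0$ corresponds to bounds that are uniform in the control, as in \cite{SB}. Taking $\gamma>0$ also admits running costs such as $(x-u)^2$ or $(1+t)u^2$.
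\end{remark}

Throughout, $C$ may depend on the data and on the constants in the assumptions and the learning rate. It never depends on $N$, $M$, $K$, $u$ or $v$. In formulas involving processes, a coefficient written without arguments is evaluated at $(t,X_t,u_t)$.

\subsection{The gradient of the cost}
The linearization of the state in a direction $v\in\U$ is the solution of
\begin{equation}\label{xi}
d\xi_t=(b_x\xi_t+b_uv_t)\,dt+\sigma_uv_t\,dW_t,\qquad \xi_0=0 .
\end{equation}
We need only the chain rule with which the derivation of the maximum principle begins \cite[Chapter 4]{Carmona}. Its proof is recalled in the appendix.

\begin{proposition}\label{p:grad}
Let Assumption \ref{a:data} hold. For $p\ge2$ and $t\le T$ we have $|X_t|_p\le C_p$ and $|\xi_t|_p\le C_p\|v\|$. The cost is G\^ateaux differentiable, with
\begin{equation}\label{grad}
\langle J'(u),v\rangle=\E\Big[g_x(X_T)\xi_T+\int_0^T(f_x\xi_t+f_uv_t)\,dt\Big],\qquad \|J'(u)\|\le C(1+\|u\|).
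\end{equation}
\end{proposition}

\section{The algorithm}
Let $h=T/N$, $t_n=nh$, $I_n=[t_n,t_{n+1})$ and $\Delta W_n=W_{t_{n+1}}-W_{t_n}$. Let $\U^N\subset\U$ consist of the controls that take a constant value $u_n$ on each $I_n$. Sums over $n$ run from $0$ to $N-1$.

A \emph{forward scheme} is a measurable rule that computes approximations $X^N_n$ of $X_{t_n}$ from $u\in\U^N$ and the path of $W$. For any coefficient $\psi$ we abbreviate $\psi^n=\psi(t_n,X^N_n,u_n)$. The basic example is the Euler scheme
\begin{equation}\label{euler}
\hat X_{n+1}=\hat X_n+h\,b(t_n,\hat X_n,u_n)+\sigma^n\Delta W_n,\qquad \hat X_0=x_0 .
\end{equation}
Along the simulated path one computes
\begin{equation}\label{adj}
Y_N=g_x(X^N_N),\qquad Y_n=Y_{n+1}+h\,(Y_{n+1}b_x^n+f_x^n),\qquad Z_n=\frac{Y_{n+1}\Delta W_n}{h}.
\end{equation}
The \emph{sample gradient} $G(u)$ is the random element of $\U^N$ with values
\begin{equation}\label{G}
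G_n=Y_nb_u^n+\sigma_u^nZ_n+f_u^n .
\end{equation}
Algorithm \ref{alg} is the SGD branch of \cite[Algorithm 1]{SB}.

\begin{algorithm}[ht]
\caption{Batch sample-wise gradient descent}\label{alg}
\begin{algorithmic}[1]
\REQUIRE A forward scheme, integers $N,M,K$, learning rates $\eta_k$, and $u^0=0$.
\FOR{$k=0,\dots,K-1$}
\STATE Draw $M$ independent Brownian paths, independently of all earlier draws.
\STATE On each path, run the forward scheme with control $u^k$ and compute \eqref{adj} and \eqref{G}.
\STATE Let $\overline G(u^k)$ be the average of the $M$ sample gradients, and set $u^{k+1}=u^k-\eta_k\overline G(u^k)$.
\ENDFOR
\RETURN $u^K$.
\end{algorithmic}
\end{algorithm}

\section{Proof of convergence}

\begin{assumption}\label{a:convex}
There is $\lambda>0$ such that $\langle J'(u)-J'(w),u-w\rangle\ge\lambda\|u-w\|^2$ for all $u,w\in\U$.
\end{assumption}

Then $J$ is strongly convex, and it is continuous by \eqref{grad}. It therefore has a unique minimizer $u^*\in\U$, and $J'(u^*)=0$.

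\begin{assumption}\label{a:scheme}
The forward scheme satisfies $\max_{n\le N}|X^N_n-X_{t_n}|_4\le Ch$ for all $N$ and all $u\in\U^N$.
\end{assumption}

\begin{remark}
The hypotheses of \cite[Lemma 4.7]{SB} give this bound with $h^{3/2}$ in place of $h$, so the schemes allowed there are allowed here. The particular scheme used in \cite{SB} is checked directly in the appendix.
\end{remark}

We use three elementary facts. First, for $w\in\U$ and $t\in I_n$ put $\tilde w_t=\int_t^{t_{n+1}}w_s\,ds$. If $\Phi$ is an It\^o process on $I_n$, integration by parts and the Cauchy--Schwarz inequality give, respectively,
\begin{equation}\label{ibp}
\int_{I_n}(\Phi_t-\Phi_{t_n})\,w_t\,dt=\int_{I_n}\tilde w_t\,d\Phi_t,\qquad \|\tilde w\|\le h\|w\| .
\end{equation}
Second, let $p\ge2$ and let $\alpha,\beta$ be progressively measurable with $|\alpha_s|_p+|\beta_s|_p\le\rho_s$. By the Burkholder--Davis--Gundy and Minkowski inequalities,
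\begin{equation}\label{bdg}
\Big|\int_0^t\alpha_s\,ds+\int_0^t\beta_s\,dW_s\Big|_p\le C_p\|\rho\|,\qquad t\le T .
\end{equation}
Third, let $y_n$ and $R_n$ be square integrable, with $R_0=0$ and $\Delta R_n=R_{n+1}-R_n$. Summation by parts gives $\sum_n y_{n+1}\Delta R_n=y_NR_N+\sum_n(y_n-y_{n+1})R_n$. Hence, with no need for adaptedness,
\begin{equation}\label{abel}
\Big|\E\sum_n y_{n+1}\Delta R_n\Big|\le\Big(|y_N|_2+\sum_n|y_n-y_{n+1}|_2\Big)\max_{n\le N}|R_n|_2 .
\end{equation}

Now fix $u\in\U^N$ and put $\kappa=1+\gamma\|u\|$. The control is constant on $I_n$, so It\^o's formula for a coefficient $\psi$ reads there
\begin{equation}\label{ito}
d\psi=\big(\partial_t\psi+b\,\psi_x+\tfrac12\sigma^2\psi_{xx}\big)\,dt+\sigma\psi_x\,dW_t .
\end{equation}
The two preliminary estimates are applications of Gronwall's inequality.

\begin{proposition}\label{p:euler}
Under Assumption \ref{a:data}, the Euler scheme satisfies Assumption \ref{a:scheme}.
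\end{proposition}
\begin{proof}
By \eqref{ibp} with $w=1$, the exact values $X_{t_n}$ satisfy \eqref{euler} up to the defect
\[
\int_{I_n}(t_{n+1}-t)\,db+\int_{I_n}(\sigma-\sigma^n)\,dW_t .
\]
By \eqref{ito} and the moment bounds for $X$, the $dt$ and $dW$ integrands in this expression have $L^4$ norm at most $Ch$. By \eqref{bdg}, so do the partial sums of the defects. Hence
\begin{equation}\label{gron}
|\hat X_n-X_{t_n}|_4\le Lh\sum_{j<n}|\hat X_j-X_{t_j}|_4+Ch,
\end{equation}
and the discrete Gronwall inequality applies.
\end{proof}

\begin{proposition}\label{p:adj}
Let Assumptions \ref{a:data} and \ref{a:scheme} hold. Let $\hat Y$ be the sequence \eqref{adj} computed from the Euler scheme on the same Brownian path, and put $D=Y-\hat Y$. Then
\begin{align}
|Y_n|_4&\le C\kappa, & |Y_n-Y_{n+1}|_4&\le Ch\,(\kappa+\gamma|u_n|),\label{Ybound}\\
|D_n|_2&\le C\kappa h, & |D_n-D_{n+1}|_2&\le C\kappa h^2.\label{Dbound}
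\end{align}
\end{proposition}
\begin{proof}
Since $|X^N_n|_4\le C$, we have $|Y_N|_4\le C$ and $|Y_n-Y_{n+1}|_4\le Lh|Y_{n+1}|_4+Ch(1+\gamma|u_n|)$. Gronwall's inequality and $h\sum_n|u_n|\le\sqrt T\|u\|$ give \eqref{Ybound}.

By Proposition \ref{p:euler}, the bounds \eqref{Ybound} also hold for $\hat Y$, and $|X^N_n-\hat X_n|_4\le Ch$. Writing $\hat\psi^n=\psi(t_n,\hat X_n,u_n)$, we have
\[
D_n-D_{n+1}=h\big[D_{n+1}b_x^n+\hat Y_{n+1}(b_x^n-\hat b_x^n)+f_x^n-\hat f_x^n\big].
\]
The Lipschitz conditions and H\"older's inequality give $|D_N|_2\le Ch$ and $|D_n-D_{n+1}|_2\le Lh|D_{n+1}|_2+C\kappa h^2$. Gronwall's inequality now gives \eqref{Dbound}.
\end{proof}

\subsection{Proof of the first order rate}

\begin{lemma}\label{l:bias}
Under Assumptions \ref{a:data} and \ref{a:scheme}, every $u\in\U^N$ satisfies
\[
\|J'(u)-\E G(u)\|\le Ch\,(1+\gamma\|u\|).
\]
\end{lemma}
\begin{proof}
Take any $v\in\U$ with $\|v\|=1$. Let $\xi$ solve \eqref{xi}, and let $\bar v_n$ be the average of $v$ over $I_n$.

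\medskip\noindent\emph{Step 1: the local defects.} For $\phi=b$ and $\phi=f$ put
\[
r^\phi_n=\int_{I_n}(\phi_x\xi_t+\phi_uv_t)\,dt-h\,(\phi_x^n\xi_{t_n}+\phi_u^n\bar v_n).
\]
We claim that
\begin{equation}\label{defects}
\max_{n\le N}\Big|\sum_{j<n}r^b_j\Big|_2\le Ch,\qquad \Big|\E\sum_n r^f_n\Big|\le C\kappa h .
\end{equation}
Replacing $X^N_n$ by $X_{t_n}$ changes $r_n^\phi$ in $L^2$ by at most
\[
Lh\,|X^N_n-X_{t_n}|_4\,(|\xi_{t_n}|_4+|\bar v_n|)\le Ch^2(1+|\bar v_n|),
\]
and these changes add up to at most $Ch$. After the replacement, \eqref{ibp} turns $r_n^\phi$ into
\[
\int_{I_n}(t_{n+1}-t)\,d(\phi_x\xi)+\int_{I_n}\tilde v_t\,d\phi_u=:\int_{I_n}\alpha_t\,dt+\int_{I_n}\beta_t\,dW_t .
\]
Here $d(\phi_x\xi)=\xi\,d\phi_x+\phi_x\,d\xi+\phi_{xx}\sigma\sigma_uv_t\,dt$, and the differentials are given by \eqref{ito} and \eqref{xi}. Put $\rho_t=h(1+|v_t|)+|\tilde v_t|$, so that $\|\rho\|\le Ch$. Assumption \ref{a:data} and the moment bounds for $X$ and $\xi$ yield
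\[
|\alpha_t|_2+|\beta_t|_2\le
\begin{cases}C\rho_t&\text{if }\phi=b,\\ C(1+\gamma|u_t|)\rho_t&\text{if }\phi=f.\end{cases}
\]
For $\phi=b$ the claim follows from \eqref{bdg}. For $\phi=f$, the process $\beta$ is square integrable because the step function $u$ is bounded, so the stochastic integral has mean zero. The $dt$ integral contributes at most $C\int_0^T(1+\gamma|u_t|)\rho_t\,dt\le C\kappa h$. This proves \eqref{defects}.

\medskip\noindent\emph{Step 2: the identity.} Integrating \eqref{xi} over $I_n$ gives
\begin{equation}\label{xistep}
\xi_{t_{n+1}}-\xi_{t_n}=h\,(b_x^n\xi_{t_n}+b_u^n\bar v_n)+\sigma_u^n\bar v_n\Delta W_n+\Delta R_n+\Delta B_n,
\end{equation}
where $R_0=B_0=0$ and
\[
\Delta R_n=r_n^b+\int_{I_n}(\sigma_u-\sigma_u^n)v_t\,dW_t,\qquad
\Delta B_n=\int_{I_n}\sigma_u^n(v_t-\bar v_n)\,dW_t .
\]
By \eqref{defects} and It\^o's isometry, $|R_n|_2\le Ch$ and $|B_n|_2\le L$. Multiply \eqref{xistep} by $Y_{n+1}$ and use \eqref{adj} and \eqref{G}. The terms containing $b_x^n$ cancel, and we obtain
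\begin{multline}\label{step}
Y_{n+1}\xi_{t_{n+1}}-Y_n\xi_{t_n}+\int_{I_n}(f_x\xi_t+f_uv_t)\,dt\\
=hG_n\bar v_n+r_n^f+h(Y_{n+1}-Y_n)b_u^n\bar v_n+Y_{n+1}(\Delta R_n+\Delta B_n).
\end{multline}
Sum over $n$, take expectations, and compare with \eqref{grad}. Since $h\sum_nG_n\bar v_n=\langle G(u),v\rangle$,
\begin{align*}
\langle J'(u)-\E G(u),v\rangle={}&\E\big[(g_x(X_T)-g_x(X^N_N))\,\xi_T\big]+\E\sum_nr_n^f+h\,\E\sum_n(Y_{n+1}-Y_n)b_u^n\bar v_n\\
&+\E\sum_nY_{n+1}\Delta R_n+\E\sum_nY_{n+1}\Delta B_n .
\end{align*}

\noindent\emph{Step 3: each of the five terms is at most $C\kappa h$ in absolute value.} For the first term this follows from Assumption \ref{a:scheme}, and for the second it is \eqref{defects}. By \eqref{Ybound}, the third is bounded by $Ch\int_0^T(\kappa+\gamma|u_t|)|v_t|\,dt\le C\kappa h$. For the fourth, apply \eqref{abel} with \eqref{Ybound} and $|R_n|_2\le Ch$.

For the fifth, note that $\sigma_u^n$ is deterministic and $\int_{I_n}(v_t-\bar v_n)\,dt=0$. Thus $\Delta B_n$ is centered, jointly Gaussian with $\Delta W_0,\dots,\Delta W_{N-1}$, and uncorrelated with them. It is therefore independent of these increments. Since $\hat Y$ is a function of the increments, $\E[\hat Y_{n+1}\Delta B_n]=0$. The fifth term thus equals $\E\sum_nD_{n+1}\Delta B_n$, and we apply \eqref{abel} with \eqref{Dbound} and $|B_n|_2\le L$.

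Taking the supremum over $v$ completes the proof.
\end{proof}

The main theorem follows from this lemma and the standard SGD recursion.

\begin{theorem}\label{t:main}
Let Assumptions \ref{a:data}--\ref{a:scheme} hold. Run Algorithm \ref{alg} with $\eta_k=\theta/(k+k_0)$, where $k_0>0$ and $\theta>1/\lambda$ are fixed. There are constants $C$ and $N_0$ such that, for all $K\ge1$ and $M\ge N\ge N_0$,
\begin{equation}\label{rate}
\E\|u^K-u^*\|^2\le C\Big(\frac1K+\frac1{N^2}\Big).
\end{equation}
If $\gamma=0$, then for all $K,M,N\ge1$,
\begin{equation}\label{rate0}
\E\|u^K-u^*\|^2\le C\Big(\frac{1+N/M}{K}+\frac1{N^2}\Big).
\end{equation}
\end{theorem}

\begin{remark}
In our notation, \cite{SB} takes $M=N$ and requires $\lambda\theta-4C_L\theta^2/(1+k_0)>2$ for a constant $C_L>0$. This implies $\theta>1/\lambda$. The argument there also takes $h$ small and $K$ large. By \eqref{rate0}, no restriction on $h$ is needed when $\gamma=0$.
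\end{remark}

\begin{proof}
Put $\nu=1+N/M$. Let $u\in\U^N$ and $e=u-u^*$. Assumption \ref{a:convex}, $J'(u^*)=0$ and Lemma \ref{l:bias} give
\begin{equation}\label{drift}
\langle\E G(u),e\rangle\ge\lambda\|e\|^2-C_0h(1+\gamma\|e\|)\|e\|\ge\frac\lambda2\|e\|^2-\frac{C_0^2}{\lambda}h^2,
\end{equation}
provided that $C_0\gamma h\le\lambda/4$. This condition defines $N_0$, and it always holds if $\gamma=0$.

By \eqref{Ybound}, $|Z_n|_2\le|Y_{n+1}|_4|\Delta W_n|_4/h\le C\kappa\sqrt N$, and so $|G_n|_2\le C(\kappa\sqrt N+|u_n|)$. Moreover, $\|\E G(u)\|\le C(1+\|u\|)$ by \eqref{grad} and Lemma \ref{l:bias}. The samples in a batch are independent, hence
\begin{equation}\label{var}
\E\|\overline G(u)\|^2\le\|\E G(u)\|^2+\frac{\E\|G(u)\|^2}{M}\le C\Big(1+\|u\|^2+\kappa^2\frac NM\Big)\le C(\nu+\|e\|^2).
\end{equation}
The last inequality holds if $M\ge N$ or if $\gamma=0$.

Let $a_k=\E\|u^k-u^*\|^2$. Expand $\|u^k-u^*-\eta_k\overline G(u^k)\|^2$ and condition on $u^k$, which is independent of the new batch. By \eqref{drift} and \eqref{var},
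\begin{equation}\label{rec}
a_{k+1}\le(1-\lambda\eta_k+C\eta_k^2)\,a_k+C\eta_k(\eta_k\nu+h^2).
\end{equation}
Write $s=k+k_0$ and $\omega_k=\nu/s+h^2$, and fix $c\in(1,\lambda\theta)$. There are $k_1$ and $C_1$, independent of $N$ and $M$, such that for $k\ge k_1$ we have $s\ge c$ and
\[
a_{k+1}\le\Big(1-\frac cs\Big)a_k+\frac{C_1}{s}\,\omega_k .
\]
Since $a_0=\|u^*\|^2$, \eqref{rec} gives $a_k\le C\nu$ for $k\le k_1$. We can therefore choose $A\ge C_1/(c-1)$, independent of $N$ and $M$, such that $a_k\le A\omega_k$ for $k\le k_1$. If this inequality holds at some $k\ge k_1$, then
\[
a_{k+1}\le\Big(1-\frac1s\Big)A\omega_k\le A\omega_{k+1},
\]
because $(1-1/s)/s\le1/(s+1)$. So $a_K\le A(\nu/K+h^2)$ for all $K\ge1$, which gives \eqref{rate} and \eqref{rate0}.
\end{proof}

\begin{remark}
The approximation property of $u^*$ that is presupposed in \cite{SB} follows from Lemma \ref{l:bias}. Let $u^{*,N}$ minimize $J$ over $\U^N$. Then $J'(u^{*,N})$ is orthogonal to $\U^N$, and Assumption \ref{a:convex} gives $\lambda\|u^{*,N}\|\le\|J'(0)\|$. Since $\E G(u^{*,N})\in\U^N$,
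\[
\lambda\|u^{*,N}-u^*\|\le\|J'(u^{*,N})\|\le\|J'(u^{*,N})-\E G(u^{*,N})\|\le Ch .
\]
Thus \eqref{rate} also holds with $u^{*,N}$ in place of $u^*$, which is the estimate of \cite[Theorem 4.9]{SB}.
\end{remark}

\begin{remark}
The scalar notation is only a convenience. In finite dimension, read $Y_n,f_x,f_u,g_x$ as row vectors, $\sigma_uv$ as the derivative of the matrix $\sigma$ in the direction $v$, and $\sigma_u^nZ_n$ as the linear form $v\mapsto Y_{n+1}(\sigma^n_uv)\Delta W_n/h$. The second order terms in It\^o's formula become traces. Identity \eqref{step} is unchanged, and so are the estimates, up to constants.
\end{remark}

\section{Examples}
The following examples explain why Assumption \ref{a:data} quantifies smoothness. In both, $T=1$, $x_0=0$ and $\sigma=1$, and the Euler scheme is exact at the grid points.

\subsection{Example 1, smooth costs without derivative bounds}
Let $b=\epsilon\arctan u$, $f=u^2/2$ and $g(x)=\sin(e^{x^4})$. These data satisfy Assumption 1 of \cite{SB} as it is worded. We have
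\[
J(u)=\tfrac12\|u\|^2+\Gamma\Big(\epsilon\int_0^1\arctan u_t\,dt\Big),\qquad \Gamma(m)=\E\, g(m+W_1).
\]
As $g$ is bounded, so are $\Gamma'$ and $\Gamma''$. Hence $J$ is strongly convex for small $\epsilon>0$. However, $G_n=u_n+\epsilon g_x(X_T)/(1+u_n^2)$, and $\E|g_x(m+W_1)|^2=\infty$ for every $m$. Conditioning on $u^{K-1}$ shows that $\E\|u^K-u^*\|^2=\infty$ for every $K\ge1$. Any version of the theorem must therefore restrict the derivatives of the costs.

\subsection{Example 2, costs with only Lipschitz gradients}
Let $b=g=0$ and $f=\frac12u^2+\frac14(x+u)|x+u|$. Parts (i) and (ii) of Assumption \ref{a:data} hold, but $f$ lacks the derivatives required in (iii). Here $J'(u)_t=u_t+\frac12\E|W_t+u_t|$, so Assumption \ref{a:convex} holds with $\lambda=1/2$. By scaling, $u^*_t=-c\sqrt t$, where $c>0$ solves $2c=\E|W_1-c|$. On $I_n$ the slope of $u^*$ is at most $-c/(2\sqrt{t_{n+1}})$. Every $u\in\U^N$ therefore satisfies
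\[
\|u-u^*\|^2\ge\sum_n\frac{h^3}{12}\cdot\frac{c^2}{4t_{n+1}}\ge\frac{c^2}{48}\,\frac{\log N}{N^2}.
\]
So Lipschitz gradients alone do not give \eqref{rate}.

\section{Conclusion and outlook}
Under Assumptions \ref{a:data}--\ref{a:scheme}, the rate of Sun and Bao follows from one identity for the bias and one scalar recursion. The same argument shows that the Euler scheme already attains this rate. The proof relies on the diffusion coefficient being independent of the state, which is also assumed in the theorem of \cite{SB}. If $\sigma$ depends on $x$, the sampled adjoint has increments of order $\sqrt h$ and \eqref{abel} no longer suffices. We do not treat that case.

\section{Appendix}

\noindent\textbf{Proof of Proposition \ref{p:grad}.}
The integrals $\int_0^t\sigma\,dW$ and $\int_0^t\sigma_uv\,dW$ are centered Gaussian variables with variances at most $L^2T$ and $L^2\|v\|^2$. Also $|b|\le L(1+|x|)$ and $|b_x|,|b_u|\le L$. The moment bounds follow from the Minkowski and Gronwall inequalities.

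Let $X^\epsilon$ be the state for the control $u+\epsilon v$, and put $\xi^\epsilon=(X^\epsilon-X)/\epsilon$. Then $\xi^\epsilon$ solves \eqref{xi} with $b_x,b_u,\sigma_u$ replaced by their averages over the segment from $(X_t,u_t)$ to $(X_t^\epsilon,u_t+\epsilon v_t)$. These averages are bounded by $L$, so $\xi^\epsilon$ obeys the same moment bounds as $\xi$. They differ from $b_x,b_u,\sigma_u$ by at most
\[
\delta^\epsilon_t=L\min\{2,\ |\epsilon|(|\xi^\epsilon_t|+|v_t|)\},
\]
which tends to zero in measure on $[0,T]\times\Omega$. By Gronwall's inequality and dominated convergence,
\[
\sup_{t\le T}|\xi_t^\epsilon-\xi_t|_2^2\le C\,\E\int_0^T(\delta_t^\epsilon)^2(\xi_t^2+v_t^2)\,dt\longrightarrow0 .
\]
The gradients of $f$ and $g$ are Lipschitz. Hence $(J(u+\epsilon v)-J(u))/\epsilon$ equals the expectation in \eqref{grad} with $\xi^\epsilon$ in place of $\xi$, up to an error of at most $C|\epsilon|\|v\|^2$. Letting $\epsilon\to0$ proves the formula. The bound on $\|J'(u)\|$ follows from $|f_x|+|f_u|+|g_x|\le C(1+|x|+|u|)$ and the Cauchy--Schwarz inequality. \qed

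\medskip
\noindent\textbf{The higher order scheme.}
Let Assumption \ref{a:data} hold. Suppose that a scheme adds $\mu_n+\tau_n$ to the Euler step, where the $\mu_n$ are martingale differences with $|\mu_n|_4\le Ch^{3/2}$, and $|\tau_n|\le Ch^2(1+|X_n^N|)$. Burkholder's inequality and the moment bound for $X$ give
\[
\Big|\sum_{j<n}\mu_j\Big|_4\le C(Nh^3)^{1/2}\le Ch,\qquad
\sum_{j<n}|\tau_j|_4\le Ch+Ch^2\sum_{j<n}|X^N_j-X_{t_j}|_4 .
\]
So \eqref{gron} holds for $X^N$ with larger constants, and Assumption \ref{a:scheme} follows. When $\sigma$ does not depend on $x$, the It\^o--Taylor scheme in the appendix of \cite{SB} has this form, with
\[
\mu_n=\sigma^nb_x^n\int_{I_n}(W_t-W_{t_n})\,dt,\qquad
\tau_n=\frac{h^2}{2}\Big(b^nb_x^n+\frac12(\sigma^n)^2b_{xx}^n\Big).
\]
As printed there, the scheme also contains a bounded multiple of $(\frac13\Delta W_n^2-h)\Delta W_n$, which can be included in $\mu_n$.

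\end{document}
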